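# Population monotonicity in resource pooling games via thinning of an infinite-server queue

Claude

*Autonomous unpublished manuscript*

## Abstract

Service providers that merge their Erlang loss systems have to divide the costs of servers and lost customers. Karsten, Slikker and van Houtum (2011) studied the resulting game when all providers have the same mean service time and penalty per lost customer, server costs are nonnegative, concave, increasing and unbounded, and each coalition chooses an optimal integer number of servers. They proved that dividing costs in proportion to arrival rates is population monotonic, and hence gives a core allocation. We give a short probabilistic proof of this theorem under the same assumptions. The blocking probability is the tail of the peak occupancy of an infinite-server queue during one service time, and the theorem follows by thinning the customers present at the peak. The proof needs no fractional servers, derivatives or induction, and no previously known inequality for the Erlang loss function.

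**Keywords:** cooperative games; population monotonic allocation scheme; Erlang loss function; coupling.

## 1 Introduction

Hospitals that share beds, or airlines that share spare parts, can meet their demand more cheaply together than apart. Such an arrangement is likely to last only if no subgroup would pay less on its own. It is easier to build if, in addition, admitting a new participant never raises the bill of an existing one.

Karsten, Slikker and van Houtum (2011), henceforth KSH, examined these requirements for Erlang loss systems with an optimized number of servers and concave server costs. Their main theorem says that charging in proportion to arrival rates meets both. This is their Theorem 5.1, which contains their core results, Theorem 4.8 and Corollary 5.2. It is the theorem that we reprove. Their axiomatic characterization of the proportional rule is a separate result and is not treated here.

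The difficulty is integrality. A coalition with $r$ times the demand of a smaller one would like to imitate it with $r$ times as many servers, but that number need not be an integer. KSH therefore extend the Erlang loss function to real arguments in two ways and compare the extensions. Their argument draws on the scaling inequality of Smith and Whitt (1981), a convexity theorem of Harel (1990), a derivative formula of Jagerman (1974), and a quadratic inequality that they establish by a long induction.

Two other papers are close to this subject. Özen, Reiman and Wang (2011) obtain core allocations for several queueing games, including an Erlang loss game, from the property that cost per unit of demand does not increase with demand. Karsten, Slikker and van Houtum (2014) prove scaling inequalities for several extensions of the loss function and apply them to pooling games. As we recall them, both rest on analytic properties of Erlang's formula. We did not have their texts at hand, so our detailed comparison is with KSH only.

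We keep from KSH the plan of letting the larger coalition imitate the smaller one. Their linear interpolation can be read as a random choice between two neighboring numbers of servers. Our change is to draw the number of servers from a negative binomial distribution instead. The required inequality between blocking probabilities then becomes an inclusion between two events, and all the analytic tools listed above can be dropped. The only queueing result that we use is Erlang's formula itself.

Several ingredients are classical. Our representation of the blocking probability is a special value of the known Laplace transform of first passage times in the $M/M/\infty$ queue; see Knessl and van Leeuwaarden (2014) for such transforms. We prove it directly by giving priority to newcomers, so that a customer's fate depends only on later arrivals. That device is familiar from Hassin (1985). What we contribute is the thinning argument of Lemma 4.2 and its application to the game, which we have not seen elsewhere.

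Sections 2 and 3 fix the definitions. Section 4 proves two lemmas, Section 5 deduces the theorem, and Section 6 concludes. The examples and remarks are not needed for the proof.

## 2 Preliminaries

### 2.1 Preliminaries on cooperative games

A *cost game* $(N,c)$ consists of a finite nonempty set $N$ of players and a cost $c(M)$ for each coalition $M\subseteq N$, with $c(\emptyset)=0$. Its *core* is the set of vectors $x\in\mathbb R^N$ with $\sum_{i\in N}x_i=c(N)$ and $\sum_{i\in M}x_i\le c(M)$ for every $M\subseteq N$. The game is *totally balanced* if its restriction to every nonempty coalition has a nonempty core.

Following Sprumont (1990), a *population monotonic allocation scheme* (PMAS) is a family of payments $y_{i,M}$, for $i\in M\subseteq N$, such that

$$
\sum_{i\in M}y_{i,M}=c(M)
\qquad\text{and}\qquad
y_{i,R}\le y_{i,M}\quad\text{whenever } i\in M\subseteq R\subseteq N .
$$

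### 2.2 Preliminaries on the Erlang loss function

For $s\in\mathbb N_0=\{0,1,2,\dots\}$ and $a>0$, put

$$
B(s,a)=\frac{a^s/s!}{\sum_{k=0}^s a^k/k!}. \tag{1}
$$

We use Erlang's formula in the following form. Take an initially empty loss system with $s$ servers, Poisson arrivals of rate $a$, and independent exponential service times of mean 1. Then the expected fraction of the first $n$ arrivals who find all servers busy tends to $B(s,a)$ as $n\to\infty$.

## 3 Model

### 3.1 Resource pooling situations

The model is that of KSH. A *resource pooling situation* is a tuple $\varphi=(N,\lambda,\tau,H,p)$ with the following meaning.

- Player $i\in N$ brings an independent Poisson stream of customers of rate $\lambda_i>0$.
- Service times are independent and have a common, arbitrary distribution with mean $\tau>0$.
- Holding $s$ servers costs $H(s)$ per unit time, where $H:\mathbb N_0\to[0,\infty)$ is concave, increasing and unbounded.
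- Each lost customer costs $p>0$.

### 3.2 Resource pooling games

A nonempty coalition $M$ has arrival rate $\lambda_M=\sum_{i\in M}\lambda_i$. Its cost rate with $s$ servers and its optimal cost rate are

$$
K_M(s)=H(s)+p\lambda_M B(s,\lambda_M\tau),
\qquad
c^\varphi(M)=\min_{s\in\mathbb N_0}K_M(s). \tag{2}
$$

The minimum exists because $H(s)\to\infty$. The pair $(N,c^\varphi)$ is the *resource pooling game*, and the *proportional scheme* is

$$
\bar A_{i,M}(\varphi)=\frac{\lambda_i}{\lambda_M}\,c^\varphi(M),\qquad i\in M\subseteq N. \tag{3}
$$

The queueing system enters (2) only through the function $B$. We may therefore use exponential service times to study $B$ without restricting the model.

## 4 Analysis of the Erlang loss function via thinning

### 4.1 Proof approach

Suppose that a coalition uses $s$ servers at load $a$, and that a larger coalition faces load $b\ge a$. The larger coalition tosses a coin with heads probability $a/b$ until it has seen $s$ heads, and takes one server for each toss. On average it then holds $sb/a$ servers, which is exactly the proportional number. We will show that its average blocking probability is at most $B(s,a)$. The randomization serves only as a comparison: the coalition's minimal cost cannot exceed this average cost.

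**Example 4.1.** Let $s=1$, $a=1$ and $b=3/2$, so that proportional scaling asks for one and a half servers. The number of tosses is 1, 2, or at least 3 with probabilities $\frac23$, $\frac29$ and $\frac19$. Since $B$ decreases in the number of servers, the average blocking probability is at most

$$
\tfrac23B(1,\tfrac32)+\tfrac29B(2,\tfrac32)+\tfrac19B(3,\tfrac32)
=\tfrac25+\tfrac2{29}+\tfrac1{67}<\tfrac12=B(1,1). \qquad ♦
$$

### 4.2 The peak $Z_a$ and its properties

**Definition 4.1.** A tagged customer arrives at time 0 and has service time $\sigma$. Later customers, her *followers*, arrive in a Poisson process of rate $a$. All service times, including $\sigma$, are exponential with mean 1, independent of each other and of the arrivals. A customer with arrival time $t$ and service time $x$ is *active* on $[t,t+x)$, as she would be with infinitely many servers. The *peak* $Z_a$ is the largest number of followers that are simultaneously active during $[0,\sigma)$. ♦

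Almost surely only finitely many followers arrive before $\sigma$, so the peak is finite and there is a first moment at which it is attained. Its tail is the Erlang loss function.

**Lemma 4.1.** *For all $s\in\mathbb N_0$ and $a>0$, we have $\mathbb P(Z_a\ge s)=B(s,a)$.*

*Proof.* For $s=0$ both sides equal 1, so let $s\ge1$. Change one rule in the loss system of Section 2.2: an arrival who finds all servers busy is admitted, and the customer who has been in service longest is ejected. Service times are memoryless, so the joint law of the arrivals and the number of busy servers is unchanged. Each blocking has simply become an ejection.

A customer is ejected if and only if, at some moment while she is active, at least $s$ later arrivals are active. Indeed, if she is ejected, then she is the oldest customer in service, and the other $s-1$ together with the newcomer are $s$ active later arrivals. If she is not ejected, then no later arrival is ejected during her service. All active later arrivals are then in service beside her, so there are at most $s-1$ of them.

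Hence every customer is ejected with probability $\mathbb P(Z_a\ge s)$. The number of the first $n$ customers who are ever ejected differs from the number of ejections caused by the first $n$ arrivals by at most $s$, since at most $s$ of these customers remain in service after the $n$th arrival. Take expectations, divide by $n$, and let $n\to\infty$. Erlang's formula gives $\mathbb P(Z_a\ge s)=B(s,a)$. ∎

We can now compare two loads.

**Lemma 4.2.** *Let $s\in\mathbb N_0$ and $0<a\le b$. Let $T$ be the number of independent tosses needed to obtain $s$ heads with a coin of heads probability $a/b$, where $T=0$ if $s=0$. Then*

$$
T\ge s,\qquad \mathbb E[T]=sb/a,\qquad \mathbb E[B(T,b)]\le B(s,a).
$$

*Proof.* The first two claims hold because $T$ is a sum of $s$ geometric variables on $\{1,2,\dots\}$, each of mean $b/a$.

For the third, construct $Z_b$ as in Definition 4.1 and let each follower toss the coin independently. The followers with heads form a Poisson process of rate $a$, so we may take $Z_a$ to be their peak during the same interval $[0,\sigma)$.

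List, in order of arrival, the tosses of the $Z_b$ followers who are active when the peak $Z_b$ is first attained. Continue the list with infinitely many fresh tosses. Given all arrival and service times, this list is a sequence of independent tosses with heads probability $a/b$. We may thus take $T$ to be the position of its $s$th head, and $T$ is independent of $Z_b$.

If $Z_b\ge T$, then at least $s$ of these simultaneously active followers have heads, so $Z_a\ge s$. Applying Lemma 4.1 on both sides,

$$
\mathbb E[B(T,b)]=\mathbb P(Z_b\ge T)\le\mathbb P(Z_a\ge s)=B(s,a). \qquad ∎
$$

**Remark 4.1.** Lemma 4.1 can also be checked from (1) alone. The numbers $w_n=1/B(n,a)$ satisfy $w_0=1$ and $aw_{n+1}=a+(n+1)w_n$. Subtracting consecutive relations gives

$$
(a+n+1)w_n=aw_{n+1}+nw_{n-1}\qquad(n\ge0),
$$

where the last term is absent for $n=0$. Let $u_n$ be the probability that the number of active followers, started at $n$, reaches $s$ before the tagged customer leaves. Conditioning on the first event shows that $u_n$ satisfies the same equations for $0\le n<s$. Hence $u_n=u_0w_n$ for $n\le s$, and $u_s=1$ gives $u_0=B(s,a)$. ♦

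## 5 Population monotonicity

Lemma 4.2 yields the main theorem of KSH directly, with no separate treatment of linear server costs.

**Theorem 5.1** (Karsten, Slikker and van Houtum, 2011). *For every resource pooling situation $\varphi=(N,\lambda,\tau,H,p)$ as in Section 3.1, the proportional scheme $\bar A(\varphi)$ is a PMAS of $(N,c^\varphi)$.*

*Proof.* By (3), the payments within each coalition add up to its cost. Let $i\in M\subseteq R\subseteq N$, put $r=\lambda_R/\lambda_M\ge1$, and let $s$ minimize $K_M$. Take $T$ from Lemma 4.2 with $a=\lambda_M\tau$ and $b=\lambda_R\tau$, so that $\mathbb E[T]=rs$.

We have $\mathbb E[H(T)]\le rH(s)$. If $s=0$, this holds because $T=0$ and $H(0)\ge0$. If $s\ge1$, then concavity and $H(0)\ge0$ give $H(t)\le(t/s)H(s)$ for all $t\ge s$, and we take expectations at $t=T$.

A minimum is at most an average, so

$$
\begin{aligned}
c^\varphi(R)&\le\mathbb E[H(T)]+p\lambda_R\,\mathbb E[B(T,\lambda_R\tau)]\\
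&\le rH(s)+rp\lambda_M B(s,\lambda_M\tau)=r\,c^\varphi(M).
\end{aligned}
$$

Multiplying by $\lambda_i/\lambda_R$ gives $\bar A_{i,R}(\varphi)\le\bar A_{i,M}(\varphi)$. ∎

**Corollary 5.2.** *For every resource pooling situation $\varphi$, the proportional allocation $(\bar A_{i,N}(\varphi))_{i\in N}$ lies in the core of $(N,c^\varphi)$, and this game is totally balanced.*

*Proof.* For $\emptyset\ne M\subseteq R\subseteq N$, Theorem 5.1 gives

$$
\sum_{i\in M}\bar A_{i,R}(\varphi)\le\sum_{i\in M}\bar A_{i,M}(\varphi)=c^\varphi(M),
$$

with equality when $M=R$. Thus $(\bar A_{i,R}(\varphi))_{i\in R}$ is in the core of the game restricted to $R$. ∎

**Remark 5.1.** Concavity was used only to obtain $H(t)\le(t/s)H(s)$. Both results therefore hold for every nonnegative $H$ such that $H(t)\to\infty$ and $H(t)/t$ is non-increasing for $t\ge1$. This includes quantity discounts that are not concave, such as $H(t)=\min\{t,\max\{2,2t/3\}\}$. ♦

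## 6 Conclusion

We have reproved, under the original assumptions, that the proportional scheme of a resource pooling game is population monotonic and yields a core allocation. The argument rests on two observations. The Erlang loss function is the tail of a peak, and the peak of a thinned stream is at least the number of customers retained from the original peak. Together they give a larger coalition a random integer number of servers whose expected cost per customer is no higher than the optimal cost per customer of a given subcoalition.
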